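# Hardness of Approximate Maximin Share Allocations Begins at the Existence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Seetharaman recently proved that deciding whether an exact maximin share (MMS) allocation exists is $\Delta_2^P$-complete for five additive agents. We determine how far computational hardness persists when each agent asks for only an $\alpha$ fraction of her share.

Fix $n\ge3$ agents with additive valuations over goods, written in binary, and a rational $\alpha\in(0,1]$. Let $\alpha_n$ be the best ratio that can always be guaranteed to $n$ agents. We prove that deciding whether an $\alpha$-MMS allocation exists is co-NP-hard for **every** $\alpha>\alpha_n$. Finding such an allocation is then NP-hard, even when one is promised to exist. The reduction starts from an arbitrary counterexample, so it does not require knowing $\alpha_n$.

We also identify a second threshold $\gamma_n\in[\alpha_n,1)$. The decision problem is co-NP-complete strictly between the two thresholds and $\Delta_2^P$-complete above $\gamma_n$. This classifies every ratio, except $\alpha=\gamma_n$ in the event that $\gamma_n>\alpha_n$. For three agents we prove $\Delta_2^P$-completeness for every $\alpha>39/40$, matching the recent $39/40$ existence guarantee of Li, Zhang, and He. The co-NP-hardness and search results also hold for additive chores.

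## 1 Introduction

The maximin share of Budish [Bud11] is a standard measure of what an agent can fairly claim from a set of indivisible goods. Suppose that $n$ agents have nonnegative additive valuations $v_1,\dots,v_n$ over a set $M$. The share of agent $i$ is
$$\mathrm{MMS}_i=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]}v_i(P_j),$$
where the maximum ranges over partitions of $M$. An allocation $(A_1,\dots,A_n)$ is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\,\mathrm{MMS}_i$ for all $i$.

With three or more agents, the ratio $\alpha=1$ can be unattainable [PW14, KPW18]. Much work has therefore gone into the *existence threshold* $\alpha_n$, the largest ratio attainable in every $n$-agent instance. It is known that:

- $\alpha_n\ge7/9$ for all $n$ [HZ25], and $\alpha_4\le20/21$ [EG26];
- $\alpha_n\to1$ as $n\to\infty$ [FG26a];
- $\alpha_3=39/40$, by an example of Feige, Sapir, and Tauber [FST21] and a computer-assisted theorem of Li, Zhang, and He [LZH26].

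To our knowledge, $\alpha_n$ has not been determined for any $n\ge4$.

The complexity of deciding existence, raised by Bouveret and Lemaître [BL16], was settled only recently, and only at $\alpha=1$. Lonc and Truszczynski [LT20] placed the problem in $\Delta_2^P$. Gupta and Seetharaman [GS26] proved $\Delta_2^P$-hardness for five agents and co-NP-hardness for three. They also report that a concurrent manuscript of de Haan [dH26] obtains $\Delta_2^P$-hardness for four agents.

The reductions in [GS26] rest on a detailed analysis of particular no-instances. The amount by which their instances miss the exact guarantee tends to zero as the input grows, so they give no hardness for a fixed $\alpha<1$. The authors name the complexity of approximate MMS allocations as a direction for further work.

Hardness clearly cannot extend to $\alpha\le\alpha_n$, where the answer is always yes. We show that this is the only obstacle.

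### 1.1 Our contributions

Let $\mathrm{Exist}(n,\alpha)$ be the problem of deciding whether an $n$-agent additive goods instance, with rational values in binary, has an $\alpha$-MMS allocation. Both $n$ and $\alpha$ are fixed.

| Agents | Ratio (rational, at most 1) | Complexity | Reference |
|---|---|---|---|
| $n\ge3$ | $\alpha>\alpha_n$ | co-NP-hard | Theorem 1.1 |
| $n\ge3$ | $\alpha_n<\alpha<\gamma_n$ | co-NP-complete | Theorem 1.2 |
| $n\ge3$ | $\alpha>\gamma_n$ | $\Delta_2^P$-complete | Theorem 1.2 |
| $n=3$ | $\alpha>39/40$ | $\Delta_2^P$-complete | Theorem 1.3 |

*Table 1: Our results for the decision problem with goods.*

**Theorem 1.1.** *Let $n\ge3$ and let $\alpha\in(\alpha_n,1]$ be rational. Then $\mathrm{Exist}(n,\alpha)$ is co-NP-hard. Moreover, it is NP-hard under Turing reductions to find an $\alpha$-MMS allocation in an instance promised to have one.*

For every $\alpha<\alpha_n$, standard approximation schemes find an $\alpha$-MMS allocation in polynomial time (Corollary 8.2). Thus the search problem also turns hard at $\alpha_n$.

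The next result determines the complexity class. The number $\gamma_n$ has a combinatorial definition, given in Section 7.1.

**Theorem 1.2.** *For every $n\ge3$ there is a number $\gamma_n\in[\alpha_n,1)$ such that, for rational $\alpha\in(0,1]$, the problem $\mathrm{Exist}(n,\alpha)$ is*

1. *co-NP-complete if $\alpha_n<\alpha<\gamma_n$;*
2. *$\Delta_2^P$-complete if $\alpha>\gamma_n$.*

*For $n\ge14$ we have $\gamma_n\le1-1/(240\log_2n)$.*

**Theorem 1.3.** *The problem $\mathrm{Exist}(3,\alpha)$ is $\Delta_2^P$-complete for every rational $\alpha\in(39/40,1]$.*

Our proof of Theorem 1.3 does not use [LZH26]. Combined with their theorem, it gives a complete dichotomy for three agents: the problem is trivial up to $39/40$ and $\Delta_2^P$-complete from there to $1$.

We do not know whether $\gamma_n=\alpha_n$ for $n\ge4$. If the two differ, then at the single ratio $\alpha=\gamma_n$ we have only co-NP-hardness and membership in $\Delta_2^P$. The intermediate regime does occur for a close variant, namely two agents whose shares are computed with three parts (Proposition 8.5).

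The classification carries over to an unrestricted number of agents. Put $\alpha_*=\inf_{n\ge3}\alpha_n\le20/21$ and $\gamma_*=\inf_{n\ge3}\gamma_n\le39/40$.

**Corollary 1.4.** *Fix a rational $\alpha\in(0,1]$, and let the number of agents be part of the input. Deciding whether an additive goods instance has an $\alpha$-MMS allocation is trivial for $\alpha\le\alpha_*$ and co-NP-hard for $\alpha>\alpha_*$. It is co-NP-complete for $\alpha_*<\alpha<\gamma_*$ and $\Delta_2^P$-complete for $\alpha>\gamma_*$.*

Binary encoding is necessary for these results when $\alpha<1$. Since $\alpha_n\to1$, only boundedly many values of $n$ are nontrivial, and each has a pseudopolynomial dynamic program. Hence the *strong* co-NP-hardness of [GS26] extends to no fixed $\alpha<1$ unless $\mathrm P=\mathrm{NP}$.

For chores, let $\beta_n$ be the smallest ratio of cost to share that can always be guaranteed to $n$ additive agents.

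**Theorem 1.5.** *Let $n\ge3$ and let $\beta\in[1,\beta_n)$ be rational. Deciding whether an $n$-agent additive chores instance has a $\beta$-MMS allocation is co-NP-hard. Finding one under the promise that it exists is NP-hard under Turing reductions.*

For three agents this covers every rational $\beta\in[1,44/43)$, and $44/43$ is always attainable [FST21, LZH26].

**Structure of the paper.** Sections 2–4 contain an overview, related work, and preliminaries. Section 5 gives the construction shared by our reductions for goods. Sections 6 and 7 prove co-NP-hardness and $\Delta_2^P$-hardness, and Section 8 proves the upper bounds. Section 9 bounds $\gamma_n$, and Section 10 treats chores.

## 2 Technical overview

### 2.1 Cores

A counterexample to a ratio just above $\alpha_n$ leaves almost no room for modification, and we know nothing about its structure. We therefore modify it only slightly and add *anchors*, which are goods valued by a single agent.

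Give an agent $n$ anchors of value $y$, one for each part of her share partition. Her demand rises by $\alpha y$, but she receives an extra $ny$. Choosing $y$ lowers her demand on the original goods to any level we wish. We set this level equal to the value of a critical bundle. Tiny *puzzle goods* then determine whether she accepts that bundle.

The danger is that the new goods let her find an unintended share partition. A generic perturbation of her valuation excludes this by forcing her anchors into different parts. This step replaces the row-or-column rigidity used in [GS26].

### 2.2 The two thresholds

Start with a counterexample and lower the demands until they are minimally infeasible. At that point a single agent's acceptance of a critical bundle decides feasibility. Making this depend on a hard share computation gives co-NP-hardness.

For $\Delta_2^P$-hardness we need two agents who are at their demands *simultaneously* in every feasible allocation, so that they compete for the puzzle goods. We call this a *conflict*, and $\gamma_n$ is the ratio at which conflicts first appear.

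Below $\gamma_n$, every feasible instance has a solution in which all agents but one have a constant margin. Dynamic programming then decides feasibility once the shares are known, which places the problem in co-NP.

## 3 Other related work

The closest work is [GS26]. From it we take the use of a constant-size core with puzzle goods on a separate scale. We also take the device, used in Section 7.3, by which two parts of a share partition enforce a subset-sum equation and thereby record an optimum in the share.

Aziz et al. [ARSW17] showed that finding an exact MMS allocation is NP-hard, already for identical agents. Approximation schemes for the best MMS ratio with a fixed number of agents appear in [ARSW17, HNNR18]. Bei et al. [BLLLT26] prove NP-hardness of existence for the different notion of pairwise MMS.

A jump from trivial to hard at an unknown threshold is familiar from bounded-occurrence satisfiability [KST93]. Our search lower bound uses Selman's argument that satisfiability is not P-selective unless $\mathrm P=\mathrm{NP}$ [Sel79]. The dynamic program of Section 8 is the standard one that treats one objective exactly and rounds the others; see [HBRTV21].

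## 4 Preliminaries

**Shares and demands.** We allow shares to be computed with $d\ge2$ parts, where $d$ need not equal $n$. We then write $\mathrm{Exist}(n,d,\alpha)$ and $\alpha_{n,d}$; omitting $d$ means $d=n$. The ratio $\alpha_{n,d}$ is itself always attainable, because the ratios attainable in any one instance form a closed set.

An allocation *meets* a vector $t\in\mathbb R^n$ if $v_i(A_i)\ge t_i$ for all $i$. A *bundle value* of agent $i$ is a number $v_i(A)$ with $A\subseteq M$. A valuation is *normalized* if it comes with a partition into $d$ parts, each of value exactly $1$. Its share is then $1$.

**Complexity.** Every decision problem considered here is in $\Delta_2^P=\mathrm P^{\mathrm{NP}}$, by the argument of [LT20]. One computes the shares by binary search with an NP oracle and then asks one further query.

We reduce from two problems. In the NP-complete problem Partition, we are given positive integers of sum $2T$ and ask whether some subset sums to $T$. In LexMax3SAT, we are given a satisfiable CNF formula on $x_1,\dots,x_k$ with at most three literals per clause. We ask whether $x_k=1$ in its lexicographically largest satisfying assignment. This problem is $\Delta_2^P$-hard ([Kre88]; see [GS26, Appendix A.1] for this promise version).

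**Standing assumption.** In Sections 5–8 we fix $n,d\ge2$ and a rational $\alpha$ with $0<\alpha<d/2$. This includes the case $d=n\ge3$ and $\alpha\le1$.

## 5 Cores and their extensions

**Definition 5.1.** A normalized valuation $v$ is *generic* if
$$v(A)+(d-\alpha)\,v(Y)\ne d\qquad\text{for all }A,Y\subseteq M\text{ with }v(A)<\alpha.$$
A *core* is an instance whose valuations are all rational, normalized, and generic.

**Lemma 5.2.** *Among the valuations normalized by a given partition, the rational generic ones are dense.*

*Proof.* The valuations normalized by the partition form a rational polytope $Q$. Suppose that $v(A)+(d-\alpha)v(Y)=d$ holds on all of $Q$. Shifting value between two goods in one part shows that $\mathbf 1_A+(d-\alpha)\mathbf 1_Y$ is constant on each part.

Since $d-\alpha>1$, the numbers $0$, $1$, $d-\alpha$, and $d-\alpha+1$ are distinct. Thus $A$ and $Y$ are unions of parts, say of $\ell$ and $k$ parts respectively, and $\ell+(d-\alpha)k=d$. As $2(d-\alpha)>d$, we have $k\le1$ and hence $\ell\ge\alpha$. Such a pair $(A,Y)$ never violates genericity.

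Each remaining pair can violate genericity only on a proper affine subspace of the affine hull of $Q$. The rational points of $Q$ outside finitely many such subspaces are dense in $Q$. ∎

### 5.1 Construction

Fix a core and a rational vector $t$ with $t_i<\alpha$ for all $i$. These are constants of the reduction.

The input to the construction is a set $H$ of puzzle goods and a *program* $(u_i,b_i,r_i)$ for each agent $i$. Here $u_i$ is a nonnegative rational additive function on $H$, $b_i\in\mathbb Q^d$, and $r_i\in\mathbb Q$. The *value* of the program is
$$\nu_i=\max_{(H_1,\dots,H_d)}\ \min_{j\in[d]}\bigl(b_{ij}+u_i(H_j)\bigr),$$
where the maximum ranges over partitions of $H$. The construction does not compute $\nu_i$. An agent is *plain* if her program is identically zero. We require that $t_i$ be a bundle value of $i$ whenever $i$ is not plain.

**Parameters.** Put
$$L_i=\frac{d-t_i}{d-\alpha}>1,\qquad \xi_i=-\frac{r_i+\sum_jb_{ij}}{d-\alpha}.$$
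Fix a rational constant $\delta>0$ smaller than every nonzero number among
$$L_i-1,\qquad |v_i(A)-t_i|,\qquad |v_i(A)+k(L_i-1)-L_i|,\tag{5.1}$$
where $i\in[n]$, $A\subseteq M$, and $0\le k\le d$. Let
$$\Lambda=1+\max_i\Bigl(u_i(H)+|r_i|+\sum_j|b_{ij}|+d|\xi_i|\Bigr),\qquad \varepsilon=\frac{\delta}{(2+\alpha)\Lambda}.$$

**Goods and valuations.** The *extended instance* consists of the core goods, the puzzle goods, and anchors $z_{ij}$ for $i\in[n]$ and $j\in[d]$. Agent $i$ keeps her values for the core goods. She values the other agents' anchors at zero, and
$$v_i(h)=\varepsilon u_i(h)\quad(h\in H),\qquad v_i(z_{ij})=L_i-1+\varepsilon(b_{ij}+\xi_i).$$
All values are nonnegative, and the instance can be built in polynomial time.

Moving an anchor to its owner hurts nobody. We therefore consider only allocations in which every agent holds her own anchors.

### 5.2 Analysis

**Lemma 5.3.** *Suppose that agent $i$ holds her anchors, a set $A_i$ of core goods, and a set $S_i$ of puzzle goods. She receives at least $\alpha$ times her share in the extended instance if and only if*
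$$v_i(A_i)>t_i,\qquad\text{or}\qquad v_i(A_i)=t_i\ \text{ and }\ u_i(S_i)\ge r_i+\alpha\nu_i.$$
*In particular, a plain agent is satisfied exactly when $v_i(A_i)\ge t_i$.*

*Proof.* We drop the index $i$. We first show that the share equals $L+\varepsilon(\nu+\xi)$.

For the lower bound, take the normalizing partition of the core. Add to its $j$th part the anchor $z_j$ and the $j$th part of an optimal partition of $H$. For a plain agent this gives $d$ parts of value exactly $L$, which is optimal.

Suppose that the agent is not plain, and consider any partition into $d$ parts. Call the value that a part would have at $\varepsilon=0$ its *coarse value*. The coarse values sum to $dL$, and each is within $\varepsilon\Lambda$ of the true value.

If some coarse value differs from $L$, then some coarse value is below $L-\delta$. That part is worth less than
$$L-\delta+\varepsilon\Lambda<L-\varepsilon\Lambda\le L+\varepsilon(\nu+\xi).$$

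Otherwise every coarse value equals $L$. A part without one of her anchors would have a set $Y$ of core goods with $v(Y)=L$. Choosing $A$ with $v(A)=t<\alpha$, we would get $v(A)+(d-\alpha)v(Y)=d$, contrary to genericity. So every part contains exactly one of her $d$ anchors. If $H_j$ is the set of puzzle goods placed with $z_j$, that part is worth $L+\varepsilon(b_j+u(H_j)+\xi)$. The least of these values is at most $L+\varepsilon(\nu+\xi)$. This proves the formula for the share.

The value of her bundle minus $\alpha$ times her share is now
$$v(A_i)+\varepsilon u(S_i)+d(L-1)+\varepsilon\Bigl(\sum_jb_j+d\xi\Bigr)-\alpha L-\varepsilon\alpha(\nu+\xi).$$
By the definitions of $L$ and $\xi$, this equals
$$\bigl(v(A_i)-t\bigr)+\varepsilon\bigl(u(S_i)-r-\alpha\nu\bigr).$$
The second term has absolute value at most $\varepsilon(1+\alpha)\Lambda<\delta$. The first is either zero or larger than $\delta$ in absolute value. The lemma follows. ∎

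## 6 co-NP-hardness

### 6.1 Construction

We first extract two critical agents from an arbitrary counterexample.

**Lemma 6.1.** *Let $\alpha>\alpha_{n,d}$. There are a core and a rational vector $t$ with all $t_i<\alpha$ such that, after renaming agents:*

1. *$t_1$ and $t_2$ are bundle values of agents 1 and 2, respectively;*
2. *every allocation meeting $t$ has $v_1(A_1)=t_1$ or $v_2(A_2)=t_2$;*
3. *for each $i\in\{1,2\}$, some allocation meeting $t$ has $v_i(A_i)>t_i$.*

*Proof.* Take an instance with no $\alpha$-MMS allocation. Some share is positive, so there are at least $d$ goods. Agents with share zero impose no constraint, so the instance remains a counterexample if we give them the all-ones valuation.

Scale every share to $1$, and decrease values until every valuation is normalized. Each allocation still gives some agent less than $\alpha$. This property survives small perturbations, so by Lemma 5.2 we may assume that the instance is a core.

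Let $V_i$ consist of $-1$ and the bundle values of $i$ that are below $\alpha$. Call $\tau\in\prod_iV_i$ *blocked* if no allocation has $v_i(A_i)>\tau_i$ for all $i$. The vector $(\max V_i)_i$ is blocked. Choose a coordinatewise minimal blocked vector $\tau$.

At least two coordinates of $\tau$ differ from $-1$, because any single agent can be given all the goods, which are worth $d>\alpha$. Say that these include the first two, and set $t_1=\tau_1$ and $t_2=\tau_2$. For $j\ge3$, choose a rational $t_j\in(\tau_j,\alpha)$ below every bundle value of $j$ that exceeds $\tau_j$. Then $v_j(A)\ge t_j$ is equivalent to $v_j(A)>\tau_j$.

Property 1 is immediate, and property 2 holds because $\tau$ is blocked. Lowering $\tau_1$ to the preceding element of $V_1$ gives a vector that is not blocked. Hence some allocation has $v_1(A_1)\ge\tau_1$ and $v_j(A_j)>\tau_j$ for all $j\ne1$. This proves property 3 for $i=2$, and the case $i=1$ is symmetric. ∎

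Let $X_1$ and $X_2$ be Partition instances with sums $2T_1$ and $2T_2$. Create one puzzle good for each number in either instance. For $i\in\{1,2\}$, let $u_i$ value the goods of $X_i$ at their numbers and all other puzzle goods at zero. Put
$$b_i=(0,0,T_i,\dots,T_i),\qquad r_i=2T_i-\alpha(T_i-1).$$
All other agents are plain. Extend the core of Lemma 6.1 with these programs.

### 6.2 Analysis

**Lemma 6.2.** *The extended instance has an $\alpha$-MMS allocation if and only if at least one of $X_1,X_2$ is a no-instance. Given such an allocation, one can identify in polynomial time an index $i$ for which $X_i$ is a no-instance.*

*Proof.* If $X_i$ is a yes-instance, then $\nu_i=T_i$, so $r_i+\alpha\nu_i>2T_i=u_i(H)$. If it is a no-instance, then one of the first two parts always has weight at most $T_i-1$. Hence $\nu_i\le T_i-1$ and $r_i+\alpha\nu_i\le u_i(H)$.

Consider an $\alpha$-MMS allocation. By Lemma 5.3, its restriction to the core meets $t$. By property 2, some $i\in\{1,2\}$ has $v_i(A_i)=t_i$. Lemma 5.3 then gives $u_i(H)\ge r_i+\alpha\nu_i$, so $X_i$ is a no-instance.

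Conversely, suppose that $X_1$ is a no-instance; the other case is symmetric. By property 3, some allocation of the core meets $t$ and has $v_2(A_2)>t_2$. Give all puzzle goods to agent 1. By Lemma 5.3, every agent is satisfied. ∎

**Theorem 6.3.** *If $\alpha_{n,d}<\alpha<d/2$, then $\mathrm{Exist}(n,d,\alpha)$ is co-NP-hard, and the promise search problem is NP-hard under Turing reductions.*

*Proof.* Taking $X_2$ to be a fixed yes-instance reduces the complement of Partition to $\mathrm{Exist}(n,d,\alpha)$.

For the search problem, suppose that an oracle returns an $\alpha$-MMS allocation whenever one exists and behaves arbitrarily otherwise. Given a Boolean formula $\varphi$, let $\varphi_1$ and $\varphi_2$ be the two formulas obtained by fixing its first variable. Reduce them to Partition instances $X_1$ and $X_2$, and query the oracle on the extended instance. If the answer is an allocation with $v_i(A_i)=t_i$ for some $i\in\{1,2\}$, discard $\varphi_i$ for one such $i$. Otherwise discard $\varphi_1$. Repeat with the remaining formula.

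This step preserves satisfiability. If both restrictions are satisfiable, either choice is safe. If exactly one is, then the promise holds and Lemma 6.2 shows that we discard the unsatisfiable one. Once all variables are fixed, evaluating the formula decides $\varphi$. ∎

Theorem 1.1 is the case $d=n$. Taking $\alpha=1$ and $d\ge3$ also shows that the existence of 1-out-of-$d$ maximin share allocations for $n$ agents is either guaranteed or co-NP-hard to decide.

## 7 $\Delta_2^P$-hardness

### 7.1 Conflicts

**Definition 7.1.** An *$\alpha$-conflict* consists of an instance in which every share is at least $1$, a vector $t$ with all $t_i<\alpha$, and two agents, named 1 and 2, such that:

- some allocation meets $t$; and
- every allocation meeting $t$ has $v_1(A_1)=t_1$ and $v_2(A_2)=t_2$.

We use this definition for all real $\alpha>0$. Let $\gamma_{n,d}$ be the infimum of the ratios for which a conflict exists, and let $\gamma_n=\gamma_{n,n}$.

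An $\alpha$-conflict is also an $\alpha'$-conflict for every $\alpha'>\alpha$. Its instance has no $\alpha$-MMS allocation, since such an allocation would meet $t$ and give agent 1 more than $t_1$. Hence $\alpha_{n,d}\le\gamma_{n,d}$.

**Lemma 7.2.** *If $\gamma_{n,d}<\alpha\le1$, then there is an $\alpha$-conflict whose instance is a core and whose vector $t$ is rational.*

*Proof.* Take an $\alpha$-conflict and an allocation $A$ meeting $t$.

We first normalize. For every agent $i$ and every part $P$ of her share partition, decrease her values in $P$ until $v_i(P)=1$. Decrease goods in $A_i$ only after all goods in $P\setminus A_i$ have reached zero. Afterwards $v_i(A_i)$ is either unchanged or at least $1>t_i$, so $A$ still meets $t$. Since values have only decreased, the second condition of Definition 7.1 still holds.

We next perturb. Choose $\eta>0$ such that, for every $i$, we have $t_i+\eta<\alpha$ and no bundle value of $i$ lies in $[t_i-3\eta,t_i)$. By Lemma 5.2, there is a core with valuations $v_i'$ satisfying $|v_i'(S)-v_i(S)|<\eta$ for all $S$. Choose rational numbers $s_i\in(t_i-2\eta,t_i-\eta)$. An allocation meets $s$ under $v'$ exactly when it meets $t$ under $v$.

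Among these allocations, let $A^*$ maximize $v_1'(A_1)+v_2'(A_2)$. Put $t_i'=v_i'(A_i^*)<t_i+\eta$ for $i\in\{1,2\}$, and $t_j'=s_j$ for $j\ge3$. Every allocation meeting $t'$ also meets $s$. By the choice of $A^*$, it gives agents 1 and 2 exactly $t_1'$ and $t_2'$. ∎

### 7.2 The source problem

Let $H$ be a set with positive integer weights $c$ and nonnegative rational profits $\omega$. For a number $B$ that is the weight of some subset, write
$$f(B)=\max\{\omega(S):S\subseteq H,\ c(S)=B\}.$$

**Lemma 7.3.** *For each fixed rational $\alpha>0$, it is $\Delta_2^P$-hard to decide whether $f(B')\ge\alpha f(B)$, given $H,c,\omega$ and two attainable targets $B,B'$.*

*Proof.* Take a LexMax3SAT instance on $x_1,\dots,x_k$. Read assignments as binary numbers, and let $\mathrm{OPT}$ be the largest satisfying one. The question is whether $\mathrm{OPT}$ is odd.

We use the textbook reduction to Subset Sum, with one decimal position for each variable and each clause. The element for a literal has digit $1$ at its variable and at each clause containing it. Each clause has two slack elements with digit $1$ at that clause. The target $B$ has digit $1$ at each variable and digit $3$ at each clause. No carries occur. Thus a subset of weight $B$ selects one literal per variable, these literals form a satisfying assignment, and every satisfying assignment arises in this way.

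Let $H$ consist of two copies of these elements. Multiply the weights in the second copy by an integer $D$ larger than the total weight of the first, and put $B'=DB$. Subsets of weight $B$ lie in the first copy. Subsets of weight $B'$ lie in the second, as one sees by reducing modulo $D$.

In the first copy, give the positive literal $x_i$ profit $2^{k-i}$ for $i<k$, and give both literals of $x_k$ profit $1$. In the second copy, give the positive literal $x_i$ profit $\alpha2^{k-i}$ for every $i$. All other profits are zero. Then
$$f(B)=2\lfloor\mathrm{OPT}/2\rfloor+1,\qquad f(B')=\alpha\,\mathrm{OPT}.$$
So $f(B')\ge\alpha f(B)$ if and only if $\mathrm{OPT}$ is odd. ∎

### 7.3 Construction

Fix the conflict given by Lemma 7.2, and note that $t_1$ and $t_2$ are bundle values. Given an instance from Lemma 7.3, use $H$ as the set of puzzle goods. Put $F=\omega(H)$ and $K=2F+1$. The first two agents have the programs
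$$
\begin{aligned}
u_1&=Kc+\omega,& b_1&=\bigl(-KB,\ F-K(c(H)-B),\ F,\dots,F\bigr),& r_1&=KB',\\
u_2&=c,& b_2&=(-c(H),0,\dots,0),& r_2&=c(H)-B'.
\end{aligned}
$$
All other agents are plain.

### 7.4 Analysis

**Lemma 7.4.** *The program values are $\nu_1=f(B)$ and $\nu_2=0$.*

*Proof.* For agent 2, the first part has value at most $0$. Putting all of $H$ in that part makes every part worth $0$.

For agent 1, let $H_1$ attain $f(B)$ and let $H_2=H\setminus H_1$. The first part has value $f(B)$, and every other part has value at least $F\ge f(B)$. Conversely, consider any partition of $H$.

- If $c(H_1)\le B-1$, the first part has value at most $F-K<0$.
- If $c(H_1)\ge B+1$, the second part has value at most $2F-K<0$.
- If $c(H_1)=B$, the first part has value $\omega(H_1)\le f(B)$.

Since $f(B)\ge0$, the lemma follows. ∎

**Theorem 7.5.** *If $d\ge3$ and $\gamma_{n,d}<\alpha\le1$, then $\mathrm{Exist}(n,d,\alpha)$ is $\Delta_2^P$-complete.*

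*Proof.* By Lemma 5.3, an $\alpha$-MMS allocation of the extended instance meets $t$ on the core. By the conflict property, agents 1 and 2 receive core values exactly $t_1$ and $t_2$. Lemmas 5.3 and 7.4 therefore give
$$Kc(S_1)+\omega(S_1)\ge KB'+\alpha f(B),\qquad c(S_2)\ge c(H)-B'.\tag{7.1}$$
The second inequality implies $c(S_1)\le B'$. The first implies $c(S_1)\ge B'$, because the weights are integers and $\omega(S_1)<K$. Thus $c(S_1)=B'$, and $f(B')\ge\omega(S_1)\ge\alpha f(B)$.

Conversely, suppose that $f(B')\ge\alpha f(B)$. Let $S_1$ attain $f(B')$, let $S_2=H\setminus S_1$, and allocate the core so as to meet $t$. Then (7.1) holds, and every agent is satisfied by Lemma 5.3. Hardness follows from Lemma 7.3, and membership was noted in Section 4. ∎

## 8 Upper bounds

**Lemma 8.1.** *Fix $n$ and a rational $\rho>1$. Given an instance, a rational vector $\theta\ge0$, and an agent $i$, one can in polynomial time either*

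- *find an allocation meeting $\theta$, or*
- *correctly report that no allocation gives $i$ at least $\theta_i$ and every $j\ne i$ at least $\rho\theta_j$.*

*Proof.* Let $m=|M|$, and disregard agents $j\ne i$ with $\theta_j=0$. For each remaining $j\ne i$, round her item values down to multiples of $q_j=(\rho-1)\theta_j/m$. A bundle worth at least $\rho\theta_j$ keeps rounded value at least $\theta_j$.

Process the goods one at a time. A state records these agents' rounded values in units of $q_j$, each truncated at $\lceil m/(\rho-1)\rceil$. There are $O(m^{n-1})$ states. For each state, keep a partial allocation that maximizes the exact value of agent $i$.

This yields the best allocation for $i$ among those giving every other agent $j$ rounded value at least $\theta_j$, if there is one. Return it if it gives $i$ at least $\theta_i$. Otherwise the negative report is correct. ∎

**Corollary 8.2.** *For fixed $\alpha<\alpha_{n,d}$, an $\alpha$-MMS allocation can be found in polynomial time.*

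*Proof.* Choose a rational $\rho>1$ with $\rho^2\alpha\le\alpha_{n,d}$. Woeginger's approximation scheme [Woe97] computes numbers $\mu_i\in[\mathrm{MMS}_i/\rho,\mathrm{MMS}_i]$. Put $\theta_i=\rho\alpha\mu_i\ge\alpha\,\mathrm{MMS}_i$. Some allocation meets $\rho\theta$, so Lemma 8.1 finds one meeting $\theta$. ∎

The next lemma is where the absence of conflicts is used.

**Lemma 8.3.** *Let $\rho>1$ and $\rho\alpha<\gamma_{n,d}$. Let $\theta_i=\alpha\mu_i$, where $0\le\mu_i\le\mathrm{MMS}_i$. If some allocation meets $\theta$, then some allocation meets $\theta$ and gives at least $\rho\theta_j$ to all agents $j$ except possibly one.*

*Proof.* We may assume that some $\mu_i$ is positive, so there are at least $d$ goods. Give every agent with $\mu_j=0$ the all-ones valuation, keeping $\theta_j=0$. Rescale the other agents so that $\mu_j=1$. Neither change affects the statement, and now every share is at least $1$.

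Among the allocations meeting $\theta$, choose $A$ to maximize
$$\sum_j\min\{v_j(A_j),\rho\theta_j\},$$
and let $t_j$ be its $j$th summand. Suppose that two agents have $t_j<\rho\theta_j$. Every allocation meeting $t$ also meets $\theta$, so by maximality it gives each of these two agents exactly $t_j$. All coordinates of $t$ are at most $\rho\alpha$. We thus have an $\alpha'$-conflict for every $\alpha'\in(\rho\alpha,\gamma_{n,d})$, contradicting the definition of $\gamma_{n,d}$. ∎

**Theorem 8.4.** *If $\alpha<\gamma_{n,d}$, then $\mathrm{Exist}(n,d,\alpha)$ is in co-NP.*

*Proof.* Fix a rational $\rho>1$ with $\rho\alpha<\gamma_{n,d}$. A certificate of nonexistence consists of one partition into $d$ parts for each agent. Let $\mu_i$ be the least value of a part in the partition of agent $i$, and put $\theta_i=\alpha\mu_i$.

Run Lemma 8.1 once for each agent. By Lemma 8.3, one of these runs finds an allocation if and only if some allocation meets $\theta$. Accept the certificate if none does.

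Since $\mu_i\le\mathrm{MMS}_i$, acceptance proves that no $\alpha$-MMS allocation exists. In a no-instance, the agents' optimal partitions form an accepted certificate. ∎

The two thresholds can differ. Consequently, under our standing assumption, a counterexample alone cannot imply $\Delta_2^P$-hardness unless $\mathrm{NP}=\text{co-NP}$.

**Proposition 8.5.** *The problem $\mathrm{Exist}(2,3,\alpha)$ is co-NP-complete for every rational $\alpha\in(1,3/2)$.*

*Proof.* The instance with three goods of value $1$ shows that $\alpha_{2,3}\le1$. In any instance whose shares are at least $1$, each agent has total value at least $3$. If an allocation gives both agents less than $3/2$, then exchanging the bundles strictly helps both. Hence $\gamma_{2,3}\ge3/2$. Apply Theorems 6.3 and 8.4. ∎

## 9 Explicit conflicts

### 9.1 Three agents

We use the following instance of [FST21].

| Good | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
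|---|---|---|---|---|---|---|---|---|---|
| $v_1$ | 1 | 16 | 23 | 26 | 4 | 10 | 12 | 19 | 9 |
| $v_2$ | 1 | 16 | 22 | 26 | 4 | 9 | 13 | 20 | 9 |
| $v_3$ | 1 | 15 | 23 | 25 | 4 | 10 | 13 | 20 | 9 |

They prove that every share is $40$ and that no allocation gives all three agents at least $40$. Let $E_1=\{4,5,9\}$ and $E_2=\{1,2,6,7\}$, so that $v_1(E_1)=v_2(E_2)=39$.

**Lemma 9.1.** *If agent $i\in\{1,2\}$ receives $E_i$, then one of the other two agents receives less than $40$.*

*Proof.* Suppose that agent 1 receives $E_1$ and both others receive at least $40$. The set $\{1,2,6,7\}$ is worth $39$ to each of them, so each receives exactly one of goods $3$ and $8$. Adding good $1$ and just one of goods $2,6,7$ gives agent 2 at most $22+1+16=39$ and agent 3 at most $23+1+15=39$. So each needs two of the three goods $2,6,7$, which is impossible.

Suppose that agent 2 receives $E_2$. The remaining goods are $3,4,5,8,9$. One of the other agents receives at most one of goods $3,4,8$, and hence value at most $26+4+9=39$. ∎

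**Proposition 9.2.** $\gamma_3\le39/40$.

*Proof.* Let $0<\eta<1/9$. For $i\in\{1,2\}$, decrease agent $i$'s value for every good outside $E_i$ by $\eta$. Every share is still at least $40-9\eta$. Put $t=(39,39,39+\eta)$. The allocation $(E_1,E_2,\{3,8\})$ meets $t$.

Consider any allocation meeting $t$. Agent 3 receives at least $40$. Each agent $i\in\{1,2\}$ receives either exactly $E_i$ or a bundle of original value at least $40$. They cannot both be in the second case, by [FST21]. Lemma 9.1 excludes exactly one of them being in the second case. So they receive $E_1$ and $E_2$, each worth exactly $39$.

Dividing all values and demands by $40-9\eta$ gives an $\alpha$-conflict for every $\alpha>(39+\eta)/(40-9\eta)$. Let $\eta\to0$. ∎

Proposition 9.2 and Theorem 7.5 prove Theorem 1.3.

### 9.2 Four or more agents

The next construction uses a grid of goods, in the spirit of [PW14].

**Proposition 9.3.** *For every $n\ge4$, we have $\gamma_n<1$.*

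*Proof.* Let $M=[n]^3$. For $k\in[3]$ and $j\in[n]$, call $M_{k,j}=\{x:x_k=j\}$ a *slice* in direction $k$. We first find positive weights $w$ for which the sets of weight $1$ are exactly the slices.

The weight vectors giving every slice weight $1$ form an affine space, which contains the positive constant vector $n^{-2}$. Suppose that a set $Y$ has weight $1$ throughout this space. Then $\mathbf 1_Y$ is a linear combination of slice indicators, so
$$\mathbf 1_Y(x)=g_1(x_1)+g_2(x_2)+g_3(x_3)$$
for some functions $g_k$. If two of these were nonconstant, the sum would take at least three values. Hence $Y$ is a union of parallel slices, and since it has weight $1$, it is a single slice. We can therefore choose $w$ near the constant vector and outside finitely many proper affine subspaces.

Let $p(1)=n-1$ and $p(j)=-1$ for $j>1$. For small $\eta>0$, define
$$v_i(x)=w(x)+\frac{\eta}{n^2}\sum_{k=1}^3\lambda_{ik}\,p(x_k),$$
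where $\lambda_1=\lambda_2=(0,2,1)$, $\lambda_3=(2,0,2)$, and $\lambda_i=(2,2,0)$ for $i\ge4$. Then $v_i(M_{k,j})=1+\eta\lambda_{ik}p(j)$. Every agent has a direction with $\lambda_{ik}=0$, so every valuation is normalized.

Put $t_i=1-\eta$ for all $i$. If $\eta$ is small enough, every bundle in an allocation meeting $t$ has weight at least $1$. The total weight is $n$, so all bundles are slices, and they are parallel because they are disjoint. An agent with $\lambda_{ik}=2$ accepts only the first slice in direction $k$.

Direction 1 is therefore ruled out by agents 3 and 4, and direction 2 by agents 1 and 2. In direction 3, agent 3 must take the first slice, and every assignment of the other slices meets $t$. It gives agents 1 and 2 exactly $1-\eta$ each. Hence $\gamma_n\le1-\eta$. ∎

For a quantitative bound we use a construction of Feige and Grinberg [FG26b, Sections 2 and 3]. Let $n\ge14$, $b=\lfloor(n+2)/4\rfloor$, and $s=n-4b+2\in\{0,1,2,3\}$. They construct goods with the following properties.

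- The goods have positive integer weights $w$ of total $nW$, where $W\le24\log_2n$ is an integer.
- There are two additive *deficit* functions $e_0,e_1$, with $0\le e_\sigma\le4w$.
- Up to exchanging identical goods, there are exactly two partitions $\mathcal P_0,\mathcal P_1$ into $n$ bundles of weight $W$.
- Every bundle of $\mathcal P_\sigma$ has $e_\sigma$-deficit $3$. Under $e_{1-\sigma}$, exactly $b+s$ of these bundles have deficit at most $3$, one has deficit $6$, and the other $3b-3$ have deficit $4$.

**Proposition 9.4.** *For every $n\ge14$, we have $\gamma_n\le1-1/(240\log_2n)$.*

*Proof.* Let an agent of type $\sigma$ have valuation $5w-e_\sigma$. Her share is $\mu=5W-3$. Take $b+s+2$ agents of type 1, including agents 1 and 2, and $3b-4$ agents of type 0. Set $t_1=t_2=\mu-1$, and set all other demands to $\mu-1/2$.

A bundle of weight below $W$ is worth at most $\mu-2$. So an allocation meeting $t$ uses $\mathcal P_0$ or $\mathcal P_1$. It cannot use $\mathcal P_1$, where only $b+s<3b-4$ bundles suit the agents of type 0.

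In $\mathcal P_0$, the agents of type 1 other than 1 and 2 must take all $b+s$ bundles of deficit at most $3$. Agents 1 and 2 must then take bundles of deficit $4$, worth exactly $\mu-1$. The agents of type 0 accept all the remaining bundles, so $t$ can be met. Dividing by $\mu\le120\log_2n$ gives $\gamma_n\le1-1/(2\mu)$, which proves the bound. ∎

*Proof of Theorem 1.2.* Combine Theorems 6.3, 7.5, and 8.4 with Propositions 9.2–9.4. ∎

*Proof of Corollary 1.4.* Instances with at most two agents always have exact MMS allocations. Each hardness claim follows by fixing a suitable $n$. If $\alpha<\gamma_*$, then $\alpha<1$, and since $\alpha_n\to1$ [FG26a], only finitely many $n$ have $\alpha_n<\alpha$. Theorem 8.4 applies to each of them. ∎

## 10 Results in the chores setting

Agents now have nonnegative additive costs $c_i$. An agent's share is the minimum, over partitions into $n$ parts, of the largest cost of a part. An allocation is $\beta$-MMS if $c_i(A_i)\le\beta\,\mathrm{MMS}_i$ for every $i$. We adapt the argument of Section 6; genericity is not needed here.

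*Proof of Theorem 1.5.* Take an instance with no $\beta$-MMS allocation. Every share is positive, since an agent with share zero could take all the chores. Scale the shares to $1$. Add zero-cost chores to any empty parts, and raise costs until every part of each agent's share partition costs her exactly $1$. Every allocation still costs some agent more than $\beta$. After a small perturbation preserving the normalization, we may assume that all costs are rational.

**Critical agents.** Let $V_i$ consist of $\infty$ and the bundle costs of $i$ that exceed $\beta$. Call $\tau\in\prod_iV_i$ blocked if no allocation has $c_i(A_i)<\tau_i$ for all $i$. The vector $(\min V_i)_i$ is blocked. Choose a maximal blocked vector $\tau$. Its coordinates are finite, since an agent with $\tau_i=\infty$ could take everything.

Put $t_1=\tau_1$ and $t_2=\tau_2$. For $j\ge3$, choose a rational $t_j\in(\beta,\tau_j)$ above every bundle cost of $j$ that is below $\tau_j$. Consider the allocations with $c_i(A_i)\le t_i$ for all $i$. Since $\tau$ is blocked, each has equality for agent 1 or agent 2. By maximality, one of them has strict inequality for agent 1, and one has strict inequality for agent 2.

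**Construction.** Put $L_i=t_i/\beta>1$. We add chores for each agent $i$ that cost nothing to all other agents. We may assume that she never receives them, so they affect only her share.

For $i\ge3$, add $n$ anchors of cost $L_i-1$. Her share becomes $L_i$, so she accepts an original bundle exactly when it costs at most $t_i$.

For $i\in\{1,2\}$, take a Partition instance $X_i$ of sum $2T_i$. Choose $\delta$ as in (5.1), with costs in place of values and $d=n$, and put $\varepsilon=\delta/(\beta(2T_i+n))$. Add the following chores:

- a puzzle chore of cost $\varepsilon a$ for each number $a$ of $X_i$;
- two anchors of cost $L_i-1-\varepsilon(T_i+1)$;
- $n-2$ anchors of cost $L_i-1-\varepsilon$.

**Analysis.** Let $i\in\{1,2\}$. Her total cost is $n(L_i-\varepsilon)$. Placing one anchor in each original part, and the puzzle chores anywhere with the first two anchors, shows that her share lies in $[L_i-\varepsilon,L_i+\varepsilon T_i]$. Thus $\beta$ times her share is within $\delta$ of $t_i$. She accepts every original bundle costing less than $t_i$ and rejects every one costing more.

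We claim that her share is below $L_i$ exactly when $X_i$ is a yes-instance. A solution to $X_i$ gives $n$ parts of cost $L_i-\varepsilon$. Conversely, suppose that all parts of some partition cost less than $L_i$. A part with coarse cost above $L_i$ would have true cost above $L_i$, by the choice of $\varepsilon$. The coarse costs sum to $nL_i$, so all of them equal $L_i$.

Only anchors have true cost below their coarse cost. Each part therefore contains an anchor, and hence exactly one. The parts containing the first two anchors each carry puzzle weight at most $T_i$, and the other parts carry none. This solves $X_i$ and proves the claim.

So agent $i\in\{1,2\}$ accepts a bundle of cost exactly $t_i$ if and only if $X_i$ is a no-instance. By the choice of $t$, a $\beta$-MMS allocation exists if and only if one of $X_1,X_2$ is a no-instance. Moreover, any such allocation identifies a no-instance, through an agent whose original chores cost exactly $t_i$. The proof of Theorem 6.3 now applies. ∎

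## 11 Future directions

The main question left open is whether $\gamma_n=\alpha_n$ for every $n\ge4$. A positive answer would turn Theorem 1.2 into a dichotomy between trivial and $\Delta_2^P$-complete. Proposition 8.5 shows that a proof would have to use more than the existence of a counterexample. We also leave open the complexity of finding an allocation at exactly $\alpha=\alpha_n$, and whether $\Delta_2^P$-hardness for three agents with chores extends all the way to $44/43$.
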